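\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cl}{\mathrm{cliques}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\APX}{\mathsf{APX}}

\title{Total Completion Time with Incompatibility Cliques on Unrelated Machines:\\
A $3/2$-Approximation and Matching NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
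\maketitle

\begin{abstract}
We study parallel machine scheduling where the jobs are partitioned into cliques and each machine may receive at most one job of each clique.
Jansen, Lassota, Maack and Pikies showed that this constraint makes total completion time on unrelated machines $\APX$-hard.
They asked whether a constant ratio is possible in a special case with assignment restrictions.
We determine the best ratio for the general problem, assuming $\Pc\neq\NP$.
There is a deterministic $3/2$-approximation, even with job weights, and for every $\eps>0$ it is $\NP$-hard to achieve $3/2-\eps$, even without weights.
The hardness needs only two finite processing times and a number of cliques that depends on $\eps$ alone.
For unweighted jobs on identical machines with assignment restrictions, which includes the case they asked about, we go below this barrier with a $1.482$-approximation.
Our reduction also gives the thresholds of two load objectives on $m$ unrelated machines with cliques, again assuming $\Pc\neq\NP$.
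For the sum of the $q$-th powers of the loads, with $q\ge2$ a fixed integer, it is the $q$-th Bell number.
For the makespan it is $\ln m/\ln\ln m$, up to a factor $1\pm\eps$.
\end{abstract}

\section{Introduction}

Suppose that a service runs on a heterogeneous cluster and that its tasks come in groups.
To limit the damage of a server failure, the operator requires the tasks of a group to run on distinct servers.
Subject to this rule, the average response time should be small.
Placing one group is a bipartite matching problem.
Minimizing the average response time without the rule is also a bipartite matching problem.
We ask how much an efficient algorithm has to lose when the two are combined.

\paragraph*{Problem.}
We are given a set $J$ of $n$ jobs, a set $M$ of $m$ machines, and a partition of $J$ into \emph{cliques} $V_1,\dots,V_b$.
Job $j$ has a positive integer weight $w_j$ and takes time $p_j^i\in\mathbb{Z}_{\ge0}\cup\{\infty\}$ on machine $i$.
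A schedule assigns every job to a machine on which its time is finite, with the jobs of each clique on distinct machines.
Whether a schedule exists can be decided by $b$ matching computations, and we assume that one does.
Each machine orders its jobs by non-decreasing $p_j^i/w_j$, which is optimal by Smith's rule~\cite{Smith}.
If $C_j$ is the completion time of $j$, the problem of minimizing $\sum w_jC_j$ is written $R|\cl|\sum w_jC_j$, and its unweighted version is $R|\cl|\sum C_j$.

In the case of \emph{assignment restrictions}, written $P|\cl,M(j)|\sum C_j$, job $j$ takes time $p_j$ on the machines of a set $M(j)$ and time $\infty$ elsewhere.
We write $M(k)$ in place of $M(j)$ if this set depends only on the clique of the job.
The \emph{load} $L_i$ is the total processing time on machine $i$, and the makespan is $C_{\max}=\max_iL_i$.
All our algorithms are deterministic and run in polynomial time.

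\paragraph*{Related Work.}
Without cliques, $R||\sum C_j$ is solvable in polynomial time~\cite{BCS}.
For $R||\sum w_jC_j$, Skutella~\cite{Skutella} and Sethuraman and Squillante~\cite{SS} obtained the ratio $3/2$ by rounding a convex program independently for each job.
Bansal, Srinivasan and Svensson~\cite{BSS} were the first to beat $3/2$, using negatively correlated rounding.
Later work reached $1.36+\eps$~\cite{Li}, and a recent preprint gives $1.3168+\eps$~\cite{TX}.
The makespan and the $\ell_q$-norms of the loads have $2$-approximations~\cite{LST,AE}.

Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger~\cite{BJW}.
Das and Wiese~\cite{DW} studied disjoint cliques under the name \emph{bags}.
They gave a PTAS for $P|\cl|C_{\max}$, later improved to an EPTAS~\cite{GJK}, and an $8$-approximation for $P|\cl,M(k)|C_{\max}$.
For $P|\cl,M(j)|C_{\max}$ they excluded the ratio $(\log n)^{1/4-\eps}$, assuming $\NP\not\subseteq\mathsf{ZPTIME}(2^{(\log n)^{O(1)}})$.

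Our starting point is the paper of Jansen, Lassota, Maack and Pikies~\cite{JLMP}, who introduced total completion time to this setting.
They solved $P|\cl|\sum C_j$ in polynomial time, proved that $P|\cl,M(k)|\sum C_j$ and $R|\cl|\sum C_j$ are $\APX$-hard, and gave several fixed-parameter (FPT) algorithms.
They asked for a study of approximation algorithms, including those with FPT running time, and specifically for a constant ratio for $P|\cl,M(k)|\sum C_j$.

The closest hardness results concern other models.
Paccagnan and Gairing~\cite{PG} adapted the partition systems of Feige~\cite{Feige} to congestion games in which a player chooses among arbitrary sets of resources.
They showed that the approximation thresholds there are Poisson expectations, which for polynomial costs match the algorithm of Makarychev and Sviridenko~\cite{MS}.
Under assumptions stronger than $\Pc\neq\NP$, directed congestion minimization is $\Omega(\log n/\log\log n)$-hard~\cite{CGKT}, and $d$-dimensional vector scheduling is $\Omega((\log d)^{1-\eps})$-hard~\cite{Sandeep}.

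\paragraph*{Results and Methodology.}
Table~\ref{tab:results} lists the results.
The main one is that $3/2$ is the exact approximation threshold of both $R|\cl|\sum C_j$ and $R|\cl|\sum w_jC_j$, unless $\Pc=\NP$.
Thus cliques take the unweighted problem from polynomial-time solvability to a point where independent rounding is optimal.
Bounding the number of cliques and the largest finite processing time by parameters does not help an FPT algorithm to beat $3/2$ by a constant (Corollary~\ref{cor:fpt}).

\begin{table}[ht]
\centering
\caption{Approximation ratios and lower bounds. The lower bounds assume $\Pc\neq\NP$. Here $\eps>0$ and the integer $q\ge2$ are fixed, and $\Bell_q$ is the number of partitions of a $q$-element set.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Problem & Achievable & Not achievable & Theorems\\
\midrule
$R|\cl|\sum C_j$, \ $R|\cl|\sum w_jC_j$ & $3/2$ & $3/2-\eps$ & \ref{thm:alg}, \ref{thm:hard}\\[2pt]
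$P|\cl,M(j)|\sum C_j$, also with $M(k)$ & $1.482$ & a PTAS~\cite{JLMP} & \ref{thm:restricted}\\[2pt]
$R|\cl|\sum L_i^q$ & $\Bell_q+\eps$ & $\Bell_q-\eps$ & \ref{thm:powers}\\[2pt]
$R|\cl|C_{\max}$, \ $P|\cl,M(j)|C_{\max}$ & $\frac{(1+o(1))\ln m}{\ln\ln m}$ & $\frac{(1-\eps)\ln m}{\ln\ln m}$ & \ref{thm:makespanalg}, \ref{thm:makespan}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:alg} contains the algorithms for completion times.
The $3/2$-approximation is a short adaptation of~\cite{Skutella,SS}, in which a whole clique is rounded at a time.
The ratio $1.482$ needs more.
We first round to a grid, moving many cliques at once in a direction along which their effects on the machines partly cancel.
Such a direction is found by counting dimensions, in the spirit of Bansal's sub-isotropic rounding~\cite{Bansal}, together with a sign property of electrical networks.

Section~\ref{sec:hard} contains the main lower bound.
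A clique can be made to choose a path of machines in an acyclic digraph and to put a long job on each of them.
We prove that it is $\NP$-hard to distinguish two situations.
In the first, the paths can cover every machine exactly once.
In the second, \emph{every} choice of paths gives a congestion profile close to the Poisson distribution.
The partition systems of~\cite{Feige,PG} do not apply directly, since their sets overlap arbitrarily, whereas two paths that meet in a machine can exchange their continuations.
We therefore let a clique represent a whole chain of the multilayered PCP of Dinur, Guruswami, Khot and Regev~\cite{DGKR}; see~\cite{BWZ} for an analysis of that PCP by chains.
Along a chain, labels merge and never separate again.
The machines are injective maps from labels to chains.

Section~\ref{sec:load} treats the load objectives.
The upper bounds there follow known methods~\cite{AE,MS,Raghavan}, and we prove them to show that the lower bounds are tight.
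For the makespan we improve the bound of~\cite{DW} to the optimal one, including the leading constant, and weaken its assumption to $\Pc\ne\NP$.

\section{Approximation Algorithms}\label{sec:alg}

We use a variable $x_{ij}\ge0$ for each pair with $p_j^i<\infty$, and all sums range over such pairs.
Let $\cP$ be the polytope given by
\[
\sum_{i}x_{ij}=1\quad(j\in J),\qquad \sum_{j\in V_k}x_{ij}\le1\quad(i\in M,\ k\in[b]).
\]
Its integral points are the schedules.
We write $x^k$ for the vector obtained from $x$ by setting the variables of all jobs outside $V_k$ to zero.
A polynomial is \emph{clique-affine} if it is affine in the variables of each clique when all other variables are fixed.
The next lemma is the method of conditional expectations for rounding the cliques independently.

\begin{lemma}\label{lem:round}
Let $F$ be a clique-affine polynomial that can be evaluated in polynomial time.
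Given a rational $x\in\cP$, we can find a schedule $z$ with $F(z)\le F(x)$ in polynomial time.
\end{lemma}
\begin{proof}
The polytope $\cP$ is a product of $b$ bipartite assignment polytopes, and each of them is integral.
For $k=1,\dots,b$, fix the variables of the other cliques and minimize $F$ over the $k$-th factor.
This is a minimum cost matching problem.
Replacing $x^k$ by an optimal matching does not increase $F$.
\end{proof}

\subsection{An Algorithm for Unrelated Machines}

Following~\cite{Skutella}, define $c(x)=\sum_{i,j}w_jp_j^ix_{ij}$ and
\[
B(x)=\sum_i\sum_{j,j'}\min\{w_jp_{j'}^i,\,w_{j'}p_j^i\}\,x_{ij}x_{ij'}
=\sum_i\int_0^\infty\Big(\sum_{j:\,p_j^i>tw_j}w_jx_{ij}\Big)^2dt .
\]
The second expression shows that $B$ is positive semidefinite.
By Smith's rule, a schedule $z$ has cost $\frac12c(z)+\frac12B(z)$, and this cost is at least $c(z)$.
Let
\begin{equation}\label{eq:F}
F(x)=c(x)+\frac12B(x)-\frac12\sum_{k=1}^bB(x^k).
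\end{equation}
All products of two variables of one clique cancel, so $F$ is clique-affine.
A schedule $z$ satisfies $\sum_kB(z^k)=c(z)$, because a clique has at most one job on each machine.
Hence $F(z)$ is the cost of $z$.

\begin{theorem}\label{thm:alg}
$R|\cl|\sum w_jC_j$ has a $\big(\frac32-\frac1{2b}\big)$-approximation, where $b$ is the number of cliques.
\end{theorem}
\begin{proof}
Convexity of the quadratic form $B$ gives $B(x)\le b\sum_kB(x^k)$.
Therefore
\[
F(x)\le H(x):=c(x)+\tfrac12\big(1-\tfrac1b\big)B(x).
\]
A rational minimizer $x$ of the convex quadratic function $H$ over $\cP$ can be computed in polynomial time~\cite{KTK}.
Let $z^*$ be an optimal schedule.
Lemma~\ref{lem:round} yields a schedule of cost at most
\[
H(x)\le H(z^*)=\big(1-\tfrac1b\big)\OPT+\big(\tfrac12+\tfrac1{2b}\big)c(z^*)\le\big(\tfrac32-\tfrac1{2b}\big)\OPT. \qedhere
\]
\end{proof}

\subsection{A Better Algorithm for Assignment Restrictions}

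We now consider $P|\cl,M(j)|\sum C_j$.
As in~\cite{JLMP}, we fill every clique up to $m$ jobs by adding jobs of length zero, which we allow on all machines.
This does not change the optimum, and it turns the clique constraints of $\cP$ into equations.
Let $\Gamma$ be the bipartite graph whose vertices are the jobs and the pairs $(k,i)\in[b]\times M$.
The variable $x_{ij}$ with $j\in V_k$ is an edge between $j$ and $(k,i)$, and we say that this edge is \emph{on machine $i$}.
Then $\cP$ consists of the non-negative edge vectors that sum to $1$ at every vertex.

Put $\Pi=\sum_jp_j$, $f(u)=u(u+1)/2$, and $\mu_i^x(t)=\sum_{j:\,p_j>t}x_{ij}$.
For $x\in\cP$ we have $c(x)=\Pi=\sum_i\int_0^\infty\mu^x_i(t)\,dt$.
Define
\[
G(x)=\tfrac12\Pi+\tfrac12B(x)=\sum_i\int_0^\infty f(\mu_i^x(t))\,dt ,
\]
which equals the cost if $x$ is a schedule.

Let $\tau=1/12$, and call $y\in\cP$ a \emph{grid point} if all its entries are multiples of $\tau$.
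A grid point has $\sum_kB(y^k)\ge\sum_{i,j}p_jy_{ij}^2\ge\tau\Pi$, so \eqref{eq:F} gives
\begin{equation}\label{eq:grid}
F(y)\le G(y)+\tfrac12(1-\tau)\Pi .
\end{equation}
This saves $\tau\Pi/2$ compared with an arbitrary point of $\cP$.
Our aim is to reach a grid point without giving all of the saving back.
The following lemma supplies the directions in which we move.

\begin{lemma}\label{lem:direction}
Let $O$ be a set of edges of $\Gamma$, and let $\cT\subseteq\mathbb{R}^O$ be the space of vectors that sum to zero at every vertex.
Assign a bounded interval $I_e\subseteq[0,\infty)$ to each $e\in O$, and let
\[
Q(d)=\sum_i\int_0^\infty\Big(\sum_{e\in O\text{ on }i:\ t\in I_e}d_e\Big)^2dt .
\]
Then every subspace $\cW\neq\{0\}$ of $\cT$ contains a vector $d\ne0$ with
$Q(d)\le\frac{\dim\cT}{\dim\cW}\sum_{e\in O}|I_e|\,d_e^2$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and let $C$ be the diagonal matrix with entries $C_e=|I_e|+\eta$.
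Choose a basis $d^1,\dots,d^r$ of $\cT$ that is orthonormal for the inner product $d^\top Cd'$ and contains a basis of $\cW$.
Let $S=\sum_\ell d^\ell(d^\ell)^\top$.
Then $SC$ is the orthogonal projection onto $\cT$ for this inner product.

Let $A$ be the signed incidence matrix of $O$: the column $a_e$ of an edge $e$ between $j$ and $(k,i)$ has $+1$ at $(k,i)$ and $-1$ at $j$.
Since $\cT=\ker A$, the formula for an orthogonal projection gives
\[
S=C^{-1}-C^{-1}A^\top\mathcal{L}^+AC^{-1},\qquad\text{where }\mathcal{L}=AC^{-1}A^\top
\]
and $\mathcal{L}^+$ is the pseudoinverse of the weighted Laplacian $\mathcal{L}$.

We claim that $S_{ee'}\le0$ for distinct edges $e,e'$ on the same machine $i$.
Let $e'$ join $j'$ and $(k,i)$, and put $\psi=\mathcal{L}^+a_{e'}$, so that $S_{ee'}=-a_e^\top\psi/(C_eC_{e'})$.
The vector $\psi$ is the potential of a unit electrical current from $(k,i)$ to $j'$.
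By the maximum principle, its maximum over the component of $e'$ is attained at $(k,i)$.
On every other component it is constant.
If $e$ belongs to another clique, it lies in another component and $a_e^\top\psi=0$.
Otherwise $e$ joins $(k,i)$ to some job $j$, and $a_e^\top\psi=\psi(k,i)-\psi(j)\ge0$.
This proves the claim.

It follows that
\[
\sum_{\ell=1}^rQ(d^\ell)=\sum_i\ \sum_{e,e'\text{ on }i}S_{ee'}\,|I_e\cap I_{e'}|\le\sum_eS_{ee}|I_e|\le\operatorname{tr}(SC)=\dim\cT .
\]
As $Q\ge0$, one of the basis vectors $d$ of $\cW$ satisfies $Q(d)\le\frac{\dim\cT}{\dim\cW}\,d^\top Cd$.
Scale it to Euclidean length one, let $\eta\to0$, and take a limit point.
\end{proof}

We will choose a threshold $\theta_i\in\{0\}\cup\{p_j:j\in J\}$ for every machine.
For as long as possible, we keep constant the total amount of jobs of length at least $\theta_i$ on machine $i$.
While we do so, moving such a job matters only through its excess over $\theta_i$.
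Accordingly, let $\bar p_{ij}=p_j-\theta_i$ if $p_j\ge\theta_i$ and $\bar p_{ij}=p_j$ otherwise.
Let $\Theta=\sum_i\theta_i$.

\begin{lemma}\label{lem:togrid}
Given a rational $x\in\cP$ and the thresholds, we can compute in polynomial time a grid point $y$ with
\[
G(y)\le G(x)+\frac{3\tau}4\sum_{i,j}\bar p_{ij}x_{ij}+\frac{3\tau^2}{16}\,(5\Pi+8\Theta).
\]
\end{lemma}
\begin{proof}
Start with $y=x$.
An edge $e$ is \emph{open} if $y_e$ is not a multiple of $\tau$, and only open edges will change.
Some open edges are \emph{protected}.
Initially these are the open edges $(i,j)$ with $p_j\ge\theta_i$.
An edge loses its protection for good when it ceases to be open or when we \emph{release} it.
For $e=(i,j)$, let $I_e=[\theta_i,p_j)$ if $e$ is protected and $I_e=[0,p_j)$ otherwise.

For $u\in[\ell\tau,(\ell+1)\tau]$ with $\ell\in\mathbb{Z}_{\ge0}$, let $\phi(u)=(u-\ell\tau)((\ell+1)\tau-u)$.
Then $0\le\phi(u)\le\min\{\tau u,\tau^2/4\}$.
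We track the potential
\[
\Phi=G(y)+\frac34\sum_e|I_e|\,\phi(y_e),
\]
which initially is at most $G(x)+\frac{3\tau}4\sum_{i,j}\bar p_{ij}x_{ij}$.
While open edges remain, we perform the first applicable step of the following list.
\begin{enumerate}
\item If a job has between one and five protected edges, release them.
\item If a machine has between one and eight protected edges on it, release them.
\item Move $y$ within $\cP$, without increasing $\Phi$, so that some edge ceases to be open.
\end{enumerate}
Releasing an edge $(i,j)$ raises $\Phi$ by at most $\frac{3\tau^2}{16}\theta_i$, and $\theta_i\le p_j$.
Each job and each machine triggers a release at most once.
So steps 1 and 2 raise $\Phi$ by at most $\frac{3\tau^2}{16}(5\Pi+8\Theta)$ in total.
At the end $\Phi=G(y)$, which gives the claimed bound.

It remains to implement step 3.
Let $O$ be the set of open edges, let $\kappa$ be the number of protected edges, and let $\cT$ be as in Lemma~\ref{lem:direction}.
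Since $1$ is a multiple of $\tau$, no vertex has exactly one open edge.
Thus $O$ contains an even cycle, and $\dim\cT\ge1$.
Moreover, at most $|O|/2$ of the vertices $(k,i)$ have an open edge.
If job $j$ has $o_j$ open edges, counting variables and equations gives
\[
\dim\cT\ \ge\sum_{j:\,o_j>0}\Big(\frac{o_j}2-1\Big)\ \ge\ \frac\kappa3 .
\]
For the last inequality, note that every term is non-negative.
A job with a protected edge has $o_j\ge6$, because step 1 does not apply, so its term is at least $o_j/3$.

Let $\cW$ consist of those $d\in\cT$ that, on every machine, sum to zero over the protected edges.
As step 2 does not apply, this adds at most $\kappa/9$ non-trivial equations.
Hence $\dim\cW\ge\frac23\dim\cT>0$.
By Lemma~\ref{lem:direction} there is a non-zero $d\in\cW$ with
\begin{equation}\label{eq:dir}
Q(d)-\tfrac32\sum_e|I_e|\,d_e^2\le0 .
\end{equation}
Extend $d$ by zero outside $O$.
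Replacing $[\theta_i,p_j)$ by $[0,p_j)$ for all protected edges does not change $Q(d)$, since these edges sum to zero on each machine.
Therefore $Q(d)=B(d)$.

Consider the maximal segment of points $y+\lambda d$ on which every open entry stays between its two neighbouring multiples of $\tau$.
This segment lies in $\cP$.
On it, $\Phi$ is a polynomial of degree at most two in $\lambda$, and the coefficient of $\lambda^2$ is $\frac12B(d)-\frac34\sum_e|I_e|d_e^2\le0$.
So $\Phi$ is concave there, and at one of the two endpoints it is at most its current value.
We move to that endpoint.
The edges that cease to be open have $\phi(y_e)=0$, so their loss of protection does not affect $\Phi$.

A vector satisfying \eqref{eq:dir} is found by diagonalizing this rational quadratic form on $\cW$ by symmetric Gaussian elimination.
We scale it to be integral.
Its encoding length is polynomial in that of the instance, since the form and $\cW$ depend on $y$ only through the sets of open and protected edges.
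Each move multiplies a common denominator of $\tau$ and the entries of $y$ by at most $\|d\|_\infty$, and there is at most one move per edge.
Hence the running time is polynomial.
\end{proof}

\begin{theorem}\label{thm:restricted}
$P|\cl,M(j)|\sum C_j$, and in particular $P|\cl,M(k)|\sum C_j$, has a $1.482$-approximation.
\end{theorem}
\begin{proof}
Let $\tilde f$ be the piecewise linear interpolation of $f$ at the non-negative integers.
It is convex and satisfies $\tilde f(u)\ge\max\{u,f(u)\}$ for $u\ge0$.
Compute $x\in\cP$ minimizing $\sum_i\int_0^\infty\tilde f(\mu_i^x(t))\,dt$.
This is a linear program of polynomial size, as $\mu_i^x$ changes only at the processing times and is at most $b$.
Its value is at most $\OPT$.

Let $\theta_i$ be the least $t\ge0$ with $\mu_i^x(t)<0.9$.
Then $\mu_i^x(t)\ge0.9$ holds exactly for $t\in[0,\theta_i)$.
If $\theta_i>0$, we have $\sum_{j:\,p_j\ge\theta_i}x_{ij}\ge0.9$.
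Hence $\sum_{i,j}\bar p_{ij}x_{ij}\le\Pi-0.9\,\Theta$.
Apply Lemma~\ref{lem:togrid} and then Lemma~\ref{lem:round}.
By \eqref{eq:grid}, the resulting schedule costs at most $G(x)+\alpha\Pi-\beta\Theta$, where
\[
\alpha=\frac{1-\tau}2+\frac{3\tau}4+\frac{15\tau^2}{16}=\frac{135}{256},\qquad
\beta=\frac{27\tau}{40}-\frac{3\tau^2}2=\frac{11}{240}.
\]
This bound equals $\sum_i\int_0^\infty g(\mu_i^x(t))\,dt$ for $g(u)=f(u)+\alpha u-\beta\cdot\mathbf{1}[u\ge0.9]$.
Let $\rho=1+\alpha-\beta$, so that $1.481<\rho<1.482$.
It suffices to show that $g\le\rho\tilde f$.
\begin{itemize}
\item For $u<0.9$ we have $g(u)\le(0.95+\alpha)u\le1.478\,u$.
\item For $0.9\le u\le1$ we have $f(u)\le u$ and $\beta\ge\beta u$, so $g(u)\le\rho u$.
\item For $u\ge1$ we have $\alpha u-\beta\le(\alpha-\beta)f(u)$, since the two sides agree at $u=1$ and the right side has slope at least $\frac32(\alpha-\beta)>\alpha$. So $g(u)\le\rho f(u)$.\qedhere
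\end{itemize}
\end{proof}

\section{Hardness Results}\label{sec:hard}

This section shows that the constant $3/2$ of Theorem~\ref{thm:alg} is optimal.
We first show that cliques can simulate a path selection problem, and then reduce Label Cover to that problem.

\subsection{From Routes to Cliques}

A \emph{route system} consists of a finite set $X$ and acyclic digraphs $D_1,\dots,D_b$.
Each $D_k$ has its own arcs, a vertex set contained in $X$, and a non-empty set of \emph{start vertices}.
A \emph{route} of $D_k$ is a directed path from a start vertex to a sink.
A \emph{selection} chooses one route in every digraph.
The \emph{congestion} $N_i$ of $i\in X$ is the number of chosen routes that contain $i$.

Given a route system and an integer $p>1$, we build a scheduling instance with machine set $X$ and one clique $V_k$ for each digraph.
The jobs are listed in Table~\ref{tab:unrelated}.
The job $s[k]$ displaces another job of its clique, which displaces the next one, and so on until a sink is reached.

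\begin{table}[ht]
\centering
\caption{The jobs of the clique $V_k$ used in Lemma~\ref{lem:simulate}.}
\label{tab:unrelated}
\smallskip
\begin{tabular}{lccc}
\toprule
job & time $1$ on & time $p$ on & time $\infty$ on\\
\midrule
$s[k]$ & -- & the start vertices of $D_k$ & all others\\
$j[k,i]$, for each non-sink $i$ of $D_k$ & $i$ & the out-neighbours of $i$ in $D_k$ & all others\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:simulate}
For every selection there is a schedule in which each machine $i$ runs exactly $N_i$ jobs with time $p$.
For every schedule there is a selection such that each machine $i$ runs at least $N_i$ jobs with time $p$.
\end{lemma}
\begin{proof}
Let $i_1,\dots,i_r$ be the route chosen in $D_k$.
Put $s[k]$ on $i_1$, put $j[k,i_t]$ on $i_{t+1}$ for $t<r$, and put every other job $j[k,i]$ on $i$.
These machines are distinct, and the clique uses time $p$ exactly on the route.

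Conversely, take a schedule.
The job $s[k]$ runs with time $p$ on a start vertex $i_1$.
Suppose that $V_k$ has a job with time $p$ on a non-sink $i_t$.
This job is not $j[k,i_t]$, which would take time $1$ there.
By the clique constraint, $j[k,i_t]$ must run on an out-neighbour $i_{t+1}$ of $i_t$, where it takes time $p$.
As $D_k$ is acyclic, we eventually reach a sink and obtain a route.
\end{proof}

\subsection{From Label Cover to Routes}\label{sec:construction}

An instance of \emph{Label Cover} consists of a bipartite multigraph $(U\cup W,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e\colon\Sigma\to\Sigma$ for each edge.
A labeling $\sigma\colon U\cup W\to\Sigma$ satisfies the edge $e=(u,v)$, with $u\in U$ and $v\in W$, if $\pi_e(\sigma(u))=\sigma(v)$.
The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

\begin{proposition}[\cite{ALMSS,Raz,Feige}]\label{prop:lc}
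For every $\delta>0$ there are an alphabet $\Sigma$ and integers $d_U,d_W$ such that it is $\NP$-hard to distinguish value $1$ from value at most $\delta$, on instances over $\Sigma$ in which all vertices of $U$ have degree $d_U$ and all vertices of $W$ have degree $d_W$.
\end{proposition}

\paragraph*{Chains.}
Fix an instance and an integer $T\ge1$.
A \emph{chain} is a tuple $k=(e_1,\dots,e_T)\in E^T$.
If $e_t=(u_t,v_t)$, the chain passes through the \emph{nodes}
\[
\omega_t(k)=(v_1,\dots,v_t,u_{t+1},\dots,u_T),\qquad t=0,\dots,T.
\]
We call $W^t\times U^{T-t}$ the $t$-th \emph{layer}, and we write $K_\omega$ for the set of chains through the node $\omega$.
The \emph{labels} of a node are the elements of $\Lambda=\Sigma^T$.
A \emph{trace} of $k$ is a sequence of labels $a^0,\dots,a^T$ in which $a^t$ arises from $a^{t-1}$ by applying $\pi_{e_t}$ to the $t$-th coordinate.
We say that this trace gives the label $a^t$ to the node $\omega_t(k)$.

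\paragraph*{Tests.}
A \emph{test} at the node $\omega$ is an injective, possibly partial, map $\chi\colon\Lambda\to K_\omega$.
Suppose that every node has a family $X_\omega$ of tests, with repetitions allowed, such that for all $a\in\Lambda$ and $k\in K_\omega$ some member satisfies $\chi(a)=k$.
We define a route system on the disjoint union $X$ of these families, with one digraph for each chain $k$.
Let
\[
X(k,t,a)=\{\chi\in X_{\omega_t(k)}:\chi(a)=k\}.
\]
For fixed $k$ these sets are non-empty, and they are pairwise disjoint because tests are injective.
To form $D_k$, arrange each of them as a directed path.
For $t\ge1$, add an arc from the end of $X(k,t-1,a)$ to the beginning of $X(k,t,a')$, where $a'$ arises from $a$ by applying $\pi_{e_t}$ to the $t$-th coordinate.
The start vertices are the beginnings of the paths $X(k,0,a)$.

\begin{lemma}\label{lem:tests}
Selections correspond bijectively to choices of one trace for each chain.
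If $\lambda_\omega(k)$ is the label that the trace of $k$ gives to $\omega$, then every $\chi\in X_\omega$ has congestion
\begin{equation}\label{eq:congestion}
N_\chi=\big|\{a\in\Lambda:\ \chi(a)\text{ is defined and }\lambda_\omega(\chi(a))=a\}\big| .
\end{equation}
If the instance has value $1$, then some selection has $N_\chi\le1$ for all tests, with equality for the tests defined on all of $\Lambda$.
\end{lemma}
\begin{proof}
The routes of $D_k$ are exactly the concatenations of $X(k,0,a^0),\dots,X(k,T,a^T)$ for the traces of $k$.
So the route of $k$ contains $\chi\in X_\omega$ if and only if $k\in K_\omega$ and $\chi(\lambda_\omega(k))=k$.
This gives \eqref{eq:congestion}.
If a labeling $\sigma$ satisfies all edges, applying it coordinatewise to the nodes of a chain produces a trace.
With these traces every map $\lambda_\omega$ is constant, and only its value can contribute to \eqref{eq:congestion}.
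\end{proof}

For a given selection, let $\nu_\omega(a)$ be the fraction of chains $k\in K_\omega$ with $\lambda_\omega(k)=a$.
If all these fractions are small, then \eqref{eq:congestion} counts many rare events.
We use the following classical estimate.

\begin{proposition}[Le Cam~\cite{LeCam}]\label{prop:lecam}
A sum of independent $0/1$ variables with means $\nu_1,\dots,\nu_R$ is within total variation distance $\sum_a\nu_a^2$ of the Poisson distribution with mean $\sum_a\nu_a$.
\end{proposition}

Call a route system \emph{$\Delta$-bounded} if every digraph has at most $\Delta$ vertices and every element of $X$ lies in at most $\Delta$ digraphs.

\begin{theorem}\label{thm:poisson}
For every $\eps\in(0,1)$ there is a $\Delta$ such that it is $\NP$-hard to distinguish the following two cases for $\Delta$-bounded route systems.
\begin{description}
\item[Yes:] Some selection has $N_i=1$ for all $i\in X$.
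\item[No:] For every selection, the congestion of a uniformly random element of $X$ is within total variation distance $\eps$ of the Poisson distribution with mean $1$.
\end{description}
\end{theorem}
\begin{proof}
Let $T=\lceil4/\eps\rceil$ and take an instance from Proposition~\ref{prop:lc} with $\delta=1/T^2$.
Put $R=|\Lambda|=|\Sigma|^T$ and $c=\lceil2R^2/\eps\rceil$.

We first make the graph regular.
Replace every vertex of $U$ by $cd_U$ copies and every vertex of $W$ by $cd_W$ copies.
Replace every edge by all edges between the copies of its ends, with the same map.
Now every degree equals $d=cd_Ud_W$, so both sides have the same size.
The value is unchanged: a labeling of the new instance gives one of the old instance with the same expected value, by picking a random copy of each vertex.

In the new instance all layers have the same size, and every node lies on exactly $h=d^T\ge2R^2/\eps$ chains.
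Let $X_\omega$ be the family of all injective maps from the whole of $\Lambda$ to $K_\omega$.
Each test lies in $R$ digraphs, and each digraph has at most $(T+1)h^R$ vertices.
These numbers depend only on $\eps$, and the route system can be built in polynomial time.
If the value is $1$, Lemma~\ref{lem:tests} gives the Yes case.

Suppose that the value is at most $\delta$, and fix a selection.
For each node choose a label $a_\omega$ that maximizes $\nu_\omega$, and put $\beta_\omega=\nu_\omega(a_\omega)$.
Say that a chain $k$ \emph{agrees} in layer $t$ if its trace gives the label $a_\omega$ to $\omega=\omega_t(k)$.

We claim that, for $s<t$, a uniformly random chain agrees in both layers $s$ and $t$ with probability at most $\delta$.
Fix all its edges except $e_t=(u_t,v_t)$.
Then $\omega_s(k)$ depends only on $u_t$, and $\omega_t(k)$ depends only on $v_t$.
So we obtain a labeling of the Label Cover instance by giving $u_t$ the $t$-th coordinate of $a_{\omega_s(k)}$ and $v_t$ the $t$-th coordinate of $a_{\omega_t(k)}$.
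In any trace of $k$, the map $\pi_{e_t}$ sends the $t$-th coordinate of $a^s$ to that of $a^t$.
Hence, if $k$ agrees in both layers, this labeling satisfies $e_t$.
The claim follows.

Let $Z$ be the number of layers in which a random chain agrees, and let $\bar\beta$ be the average of $\beta_\omega$ over all nodes.
A random chain meets every layer in a uniformly random node.
Using $Z\le1+\binom Z2$ we get
\[
(T+1)\bar\beta=\Ex[Z]\le1+\binom{T+1}2\delta\le2 ,
\]
and so $\bar\beta\le\eps/2$.

Now fix a node $\omega$, and choose the values $\chi(a)\in K_\omega$ independently and uniformly.
The right side of \eqref{eq:congestion} is then a sum of independent $0/1$ variables with means $\nu_\omega(a)$, which add up to $1$.
By Proposition~\ref{prop:lecam}, its distance from the Poisson distribution with mean $1$ is at most $\sum_a\nu_\omega(a)^2\le\beta_\omega$.
The map $\chi$ fails to be injective with probability at most $R^2/h\le\eps/2$.
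Conditioning on injectivity gives a uniform member of $X_\omega$ and adds at most $\eps/2$ to the distance.
All families $X_\omega$ have the same size, so averaging over the nodes gives distance at most $\bar\beta+\eps/2\le\eps$.
\end{proof}

\subsection{The Threshold for Total Completion Time}

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1/2)$ there are integers $p$ and $\Delta'$ such that it is $\NP$-hard to approximate $R|\cl,p_j^i\in\{1,p,\infty\}|\sum C_j$ within $3/2-\eps$.
This holds for instances whose cliques have at most $\Delta'$ jobs each, and it also holds for instances with at most $\Delta'$ cliques.
\end{theorem}
\begin{proof}
Recall that $f(u)=u(u+1)/2$.
A Poisson variable $Y$ with mean $1$ has $\Ex[Y^2]=2$, so $\Ex[f(Y)]=3/2$.
Choose $r\ge1$ with $\Ex[\min\{f(Y),r\}]\ge3/2-\eps/4$.
Take a $\Delta$-bounded route system from Theorem~\ref{thm:poisson} with error $\eps/(4r)$, and build the instance of Table~\ref{tab:unrelated}.

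In the Yes case, Lemma~\ref{lem:simulate} gives a schedule in which every machine has one job with time $p$ and at most $\Delta-1$ jobs with time $1$.
Its cost is at most $(p+\Delta^2)|X|$.

In the No case, take any schedule and the selection provided by Lemma~\ref{lem:simulate}.
Machine $i$ has at least $N_i$ jobs with time $p$, so it contributes at least $pf(N_i)$.
The cost is therefore at least
\[
p\sum_{i\in X}\min\{f(N_i),r\}\ \ge\ p\,|X|\Big(\frac32-\frac\eps4-r\cdot\frac{\eps}{4r}\Big)=p\,|X|\Big(\frac32-\frac\eps2\Big).
\]
For $p=\lceil3\Delta^2/\eps\rceil$ this exceeds $(3/2-\eps)(p+\Delta^2)|X|$.

Every clique has at most $\Delta+1$ jobs, which proves the first restriction.
For the second, note that each digraph shares a vertex with at most $\Delta^2$ others.
Colour the digraphs greedily with $\Delta^2+1$ colours so that digraphs of one colour are vertex-disjoint, and merge the cliques of each colour.
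Jobs from two merged cliques have no machine on which both are finite, so the set of schedules is unchanged.
We may take $\Delta'=\Delta^2+1$.
\end{proof}

Since $p$ and $\Delta'$ are constants, an FPT algorithm runs in polynomial time on the merged instances.

\begin{corollary}\label{cor:fpt}
Unless $\Pc=\NP$, there is no $\eps>0$ for which $R|\cl|\sum C_j$ has a $(3/2-\eps)$-approximation in FPT time with respect to the number of cliques and the largest finite processing time.
\end{corollary}

\section{Results for Load Objectives}\label{sec:load}

\subsection{Sums of Powers of the Loads}

Recall that $\Bell_q=\Ex[Y^q]$ for a Poisson variable $Y$ with mean $1$.
In terms of the $\ell_q$-norm of the loads, the next theorem gives the threshold $\Bell_q^{1/q}$, which is $\sqrt2$ for $q=2$.

\begin{theorem}\label{thm:powers}
For every fixed integer $q\ge2$ and $\eps\in(0,1)$, the problem $R|\cl|\sum L_i^q$ has a $(\Bell_q+\eps)$-approximation and is $\NP$-hard to approximate within $\Bell_q-\eps$.
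\end{theorem}
\begin{proof}
For the hardness, repeat the proof of Theorem~\ref{thm:hard} with $u^q$ in place of $f(u)$.
The optimum is at most $(p+\Delta)^q|X|$ in the Yes case and at least $(\Bell_q-\eps/2)p^q|X|$ in the No case.
A sufficiently large constant $p$ gives the gap.

For the algorithm, put $S_{i,s}(x)=\sum_j(p_j^i)^sx_{ij}$ and $Z_i(x)=\max\{S_{i,1}(x)^q,S_{i,q}(x)\}$.
These are the two lower bounds used in~\cite{AE}, and $Z_i=L_i^q$ for a schedule.
For small $\eta>0$, replace the function $u^q$ in the first term by its linear interpolation at $0,1,1+\eta,(1+\eta)^2,\dots$
The interpolation is at least $u^q$ everywhere and at most $(1+\eta)^qu^q$ at the integers.
So linear programming finds $x\in\cP$ with $\sum_iZ_i(x)\le(1+\eta)^q\OPT$.

Let $Y_{ik}$ be independent random variables, where $Y_{ik}$ equals $p_j^i$ with probability $x_{ij}$ for $j\in V_k$, and $0$ with the remaining probability.
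Let $F(x)=\sum_i\Ex[(\sum_kY_{ik})^q]$.
This is a clique-affine polynomial that equals the objective on schedules.
It can be evaluated by computing the first $q$ moments of the partial sums with the binomial formula.
By H\"older's inequality, for $1\le s\le q$,
\[
S_{i,s}\le S_{i,1}^{(q-s)/(q-1)}\,S_{i,q}^{(s-1)/(q-1)}\le Z_i^{s/q}.
\]
Expand the $q$-th power, and group the terms by the partition $\mathcal{A}$ of the $q$ factors into those with equal index $k$.
This gives
\[
\Ex\Big[\Big(\sum_kY_{ik}\Big)^q\Big]\le\sum_{\mathcal{A}}\prod_{A\in\mathcal{A}}S_{i,|A|}\le\Bell_q\,Z_i .
\]
Lemma~\ref{lem:round} now yields a schedule of cost at most $(1+\eta)^q\,\Bell_q\,\OPT$.
\end{proof}

\subsection{Makespan}

The upper bound is randomized rounding with a pessimistic estimator~\cite{Raghavan}.

\begin{theorem}\label{thm:makespanalg}
$R|\cl|C_{\max}$ has a $(1+o(1))\ln m/\ln\ln m$-approximation, as $m\to\infty$.
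\end{theorem}
\begin{proof}
By binary search, find the least integer $C$ for which some $x\in\cP$ uses only pairs with $p_j^i\le C$ and has $\sum_jp_j^ix_{ij}\le C$ on every machine.
Then $C\le\OPT$.
Delete the pairs with $p_j^i>C$.
If $C=0$, any remaining schedule is optimal.
Otherwise take an integer $\lambda\ge2$ and the clique-affine polynomial
\[
F(x)=\sum_i\prod_{k=1}^b\Big(1+\frac{\lambda-1}C\sum_{j\in V_k}p_j^ix_{ij}\Big).
\]
At our point $x$ it is at most $me^{\lambda-1}$.
Since $1+(\lambda-1)u\ge\lambda^u$ for $u\in[0,1]$, a schedule $z$ has $F(z)\ge\lambda^{C_{\max}/C}$.
Lemma~\ref{lem:round} thus gives the ratio $(\ln m+\lambda)/\ln\lambda$, and we choose $\lambda=\lceil\ln m/\ln\ln m\rceil$.
\end{proof}

For the lower bound, one overloaded machine is enough, so we can take $T=1$.
However, we need subconstant soundness, and the family of all injective maps becomes too large.
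We replace it by a much smaller family built from pairwise independent hashing.

\begin{proposition}[Dinur and Steurer~{\cite[Corollary 1.4]{DS}}]\label{prop:ds}
For every constant $c>0$ it is $\NP$-hard to distinguish value $1$ from value at most $(\log N)^{-c}$, on Label Cover instances of size $N$ with $|\Sigma|\le N$.
\end{proposition}

The definition in~\cite{DS} also permits partial maps $\pi_e$.
This makes no difference below: in the digraph of $e$, we only start at labels on which $\pi_e$ is defined.

\begin{lemma}\label{lem:maxcongestion}
Fix $\eps\in(0,1)$ and $C\ge1$.
Given a Label Cover instance of sufficiently large size $N$ with $|\Sigma|\le N$, let $L=\lceil C\ln N/\ln\ln N\rceil$.
In polynomial time we can build a route system with $b\le N^3$ and $N\le|X|\le N^{C+13+o(1)}$ such that:
\begin{itemize}
\item if the value is $1$, then some selection has $\max_iN_i\le1$;
\item if the value is at most $(\ln N)^{-2}$, then every selection has $\max_iN_i\ge(1-\eps)L$.
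\end{itemize}
\end{lemma}
\begin{proof}
Let $r=\lceil37L/\eps\rceil$.
For large $N$ we have $r\le N$ and $3r^2\le(\ln N)^2$.
Replace every edge by $N^2$ parallel copies, which keeps the value.
We use the construction of Section~\ref{sec:construction} with $T=1$.
So the chains are the edges, the nodes are the vertices, and $\Lambda=\Sigma$.

Fix a node $\omega$ and let $h=|K_\omega|$, so that $N^2\le h\le N^3$.
Choose a prime $q\in[h,2h]$, identify $K_\omega$ with a subset of $\mathbb{F}_q=\{0,\dots,q-1\}$, and fix an injection $\iota\colon\Sigma\times[r]\to\mathbb{F}_q$.
A \emph{seed} is a tuple $(\alpha,\beta,\alpha',\beta')\in\mathbb{F}_q^4$ with $\alpha\ne0$.
It defines
\[
y(a,t)=\alpha\,\iota(a,t)+\beta\in\mathbb{F}_q,\qquad
g(a)=\big((\alpha'\iota(a,1)+\beta')\bmod q\big)\bmod L .
\]
For every seed and every map $\xi\colon\{0,\dots,L-1\}\to[r]$, the family $X_\omega$ contains the test
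\[
\chi(a)=y\big(a,\xi(g(a))\big),
\]
which is left undefined where this value is not in $K_\omega$.
It is injective because $y$ is.
By varying $\beta$ we can give $\chi(a)$ any prescribed value.
There are at most $2N$ nodes with at most $(2N^3)^4r^L$ tests each, and $r^L=N^{C+o(1)}$.
This proves the size bounds.
The case of value $1$ follows from Lemma~\ref{lem:tests}.

Suppose that the value is at most $(\ln N)^{-2}$, and fix a selection.
Call a label $a$ \emph{heavy} at $\omega$ if $\nu_\omega(a)>1/r$, and \emph{light} otherwise.
A node has fewer than $r$ heavy labels.
Give each node a uniformly random heavy label, or an arbitrary label if it has none.
An edge whose trace is heavy at both ends is then satisfied with probability at least $1/r^2$.
So the fraction of such edges is at most $r^2/(\ln N)^2\le1/3$.
Hence at least one third of all edge ends carry a light label, and there is a node $\omega$ with $\sum_{a\text{ light}}\nu_\omega(a)\ge1/3$.

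We work at this node.
Put $\nu'(a)=\nu_\omega(a)h/q$ for light $a$ and $\nu'(a)=0$ for heavy $a$.
Then $\nu'(a)\le1/r$ and $\bar\nu:=\sum_a\nu'(a)\ge1/6$.
Choose a uniformly random seed.
Call a pair $(a,t)$ a \emph{hit} if $a$ is light, $y(a,t)\in K_\omega$, and $\lambda_\omega(y(a,t))=a$.
A pair $(a,t)$ is a hit with probability $\nu'(a)$.
The map $y$ sends two distinct pairs $(a,t)$ and $(a',t')$ to a uniformly random pair of distinct field elements.
So both are hits with probability at most $\frac q{q-1}\nu'(a)\nu'(a')$.

Fix $\ell\in\{0,\dots,L-1\}$, and let $Z$ be the number of hits $(a,t)$ with $g(a)=\ell$.
The values $g(a)$ are pairwise independent, and $g$ is independent of $y$.
Each $g(a)$ equals $\ell$ with the same probability $\rho\ge\lfloor q/L\rfloor/q\ge1/(2L)$.
Thus $\Ex[Z]=r\rho\bar\nu\ge r/(12L)$, and
\[
\Ex[Z^2]\le\Ex[Z]+\frac q{q-1}\,r^2\Big(\rho^2\bar\nu^2+\rho\sum_a\nu'(a)^2\Big)
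\le\Ex[Z]+\frac q{q-1}\big(\Ex[Z]^2+\Ex[Z]\big).
\]
Chebyshev's inequality and $q-1\ge r$ give
\[
\Pr[Z=0]\le\frac3{\Ex[Z]}+\frac1{q-1}\le\frac{37L}r\le\eps .
\]
Consequently, for some seed there are at least $(1-\eps)L$ values $\ell$ that have a hit $(a_\ell,t_\ell)$ with $g(a_\ell)=\ell$.
The labels $a_\ell$ are distinct.
Take this seed and a map with $\xi(\ell)=t_\ell$ for all these $\ell$.
The resulting test satisfies $\lambda_\omega(\chi(a_\ell))=a_\ell$ for each of them, so $N_\chi\ge(1-\eps)L$ by \eqref{eq:congestion}.
\end{proof}

To obtain an instance with assignment restrictions, we give every long job a private machine on which it can stay when it is off the route.
This is harmless for the makespan.
For total completion time such jobs would dominate the cost, which is consistent with Theorem~\ref{thm:restricted}.

\begin{table}[ht]
\centering
\caption{The jobs of the clique $V_k$ used in Theorem~\ref{thm:makespan}.}
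\label{tab:restricted}
\smallskip
\begin{tabular}{lcl}
\toprule
job & time & allowed on\\
\midrule
$s[k]$ & $1$ & $m[k,i]$ for the start vertices $i$\\
$l[k,i]$, for each vertex $i$ of $D_k$ & $p$ & $m[k,i]$ and $i$\\
$j[k,i]$, for each non-sink $i$ of $D_k$ & $1$ & $i$, and $m[k,i']$ for the out-neighbours $i'$ of $i$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:makespan}
For every $\eps\in(0,1)$ it is $\NP$-hard to approximate $P|\cl,M(j)|C_{\max}$ within $(1-\eps)\ln m/\ln\ln m$, even on instances with two distinct processing times.
The same holds with $n$ in place of $m$.
\end{theorem}
\begin{proof}
It suffices to prove the factor $1-3\eps$ for every $\eps\in(0,1/3)$.
Apply Lemma~\ref{lem:maxcongestion} with $C=17/\eps$ to an instance from Proposition~\ref{prop:ds} with $c=2$.
The machines are the elements of $X$, together with a private machine $m[k,i]$ for every vertex $i$ of every digraph $D_k$.
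The jobs are given in Table~\ref{tab:restricted}, with $p=\lceil b/\eps\rceil$.
For large $N$, both $m$ and $n$ lie between $N$ and $N^{C+17}$.

Suppose that some selection has maximum congestion at most $1$, and let $i_1,\dots,i_r$ be its route in $D_k$.
Put $s[k]$ on $m[k,i_1]$, put each $l[k,i_t]$ on $i_t$, and put $j[k,i_t]$ on $m[k,i_{t+1}]$ for $t<r$.
For a vertex $i$ off the route, put $l[k,i]$ on $m[k,i]$ and $j[k,i]$, if it exists, on $i$.
This is a schedule, and its makespan is at most $p+b\le(1+\eps)p$.

Conversely, in any schedule $s[k]$ occupies $m[k,i_1]$ for some start vertex $i_1$.
This forces $l[k,i_1]$ onto $i_1$.
Unless $i_1$ is a sink, $j[k,i_1]$ is then forced onto $m[k,i_2]$ for an out-neighbour $i_2$, and so on.
Hence $V_k$ has a job of length $p$ on every vertex of some route.
In the second case of Lemma~\ref{lem:maxcongestion}, the makespan is therefore at least $(1-\eps)Lp$.

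The ratio between the two cases is at least
\[
\frac{1-\eps}{1+\eps}\,L\ \ge\ \frac{1-\eps}{1+\eps}\cdot\frac C{C+17}\cdot\frac{\ln m}{\ln\ln m}\ >\ (1-3\eps)\frac{\ln m}{\ln\ln m},
\]
and the same calculation applies to $n$.
\end{proof}

\section{Open Problems}

We have not determined the thresholds of $P|\cl,M(j)|\sum C_j$ and $P|\cl,M(k)|\sum C_j$.
Unless $\Pc=\NP$, both lie above $1$, and both are at most $1.482$.
We did not optimize this constant, and it would be interesting to know whether the two thresholds differ.
The proof of Theorem~\ref{thm:restricted} uses unit weights, so we also leave open whether $3/2$ can be beaten for $P|\cl,M(j)|\sum w_jC_j$.
Finally, Theorems~\ref{thm:alg} and~\ref{thm:hard} show that, unless $\Pc=\NP$, the threshold for $b$ cliques on unrelated machines tends to $3/2$ as $b$ grows.
We do not know the rate of convergence, or the threshold for two cliques.

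\end{document}
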